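\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\diag}{\mathrm{diag}}

\allowdisplaybreaks

\begin{document}

\title{Majority Voting and Disturbance Removal for Output Synchronization of a Class of Incrementally Output-feedback Passive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We ask whether controllers that measure only relative outputs can remove input disturbances from a network of identical nonlinear systems, so that the synchronized motion asymptotically obeys the undisturbed dynamics.
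The systems are globally Lipschitz, have relative degree one with a constant symmetric positive definite high-frequency gain, and have contracting internal dynamics apart from known undamped linear modes.
We give a controller at the nodes that needs no further model information and no communication.
On any connected undirected graph, it removes arbitrary, even unbounded, disturbances acting on fewer than half of the nodes.
The error bound is independent of these disturbances, and it tends to zero if the gain is allowed to grow without bound.
On rooted digraphs, the same holds for a weighted minority.
We then show that a family of sets of disturbed nodes can be handled by some locally Lipschitz controller, with communication allowed, if and only if no two of the sets cover the roots.
Hence one half is the exact threshold for every system in the class.
For disturbances of known frequencies, undirected graphs, and systems without undamped modes, bounded adaptive gains suffice.
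A semiglobal version covers passive Lur'e systems such as Van der Pol oscillators.
\end{abstract}

\begin{IEEEkeywords}
Output synchronization, disturbance rejection, relative measurements, incremental output-feedback passivity, fault tolerance.
\end{IEEEkeywords}

\section{Introduction} \label{sec:Intro}

A network of oscillators is usually synchronized in order to obtain a particular common motion, such as a clock signal or an alternating voltage.
Incremental passivity explains when strong diffusive coupling produces this motion \cite{Stan07}.
When disturbances enter the nodes, synchronization can be restored by internal models of the exosystems that generate them \cite{Bai13,DePersis14,Burger15}.
Kim and De Persis \cite{Kim17} combined internal models with adaptive gains.
Their controllers, placed at the nodes or at the edges, synchronize incrementally output-feedback passive (iOFP) systems from relative outputs alone, without a strong coupling condition.

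Such controllers \emph{equalize} the disturbances.
With the edge controllers of \cite{Kim17}, for instance, the intended steady state is one in which each system is driven by the average disturbance.
A fault at one node is thus passed on to all nodes, and the network agrees on a wrong motion.
There is a structural reason for this, since a disturbance common to all nodes is invisible in the relative outputs of a synchronized network.
In the linear case, diffusive controllers cannot internally stabilize systems that share an unstable mode, so load disturbances excite the agreement trajectory \cite{Barkai23}.
Strong linear coupling of nonlinear systems likewise produces the average of their vector fields \cite{Lee20a}.
Recent adaptive protocols for bounded unmodeled disturbances \cite{Stoorvogel26} aim at a prescribed level of disagreement, and not at the common motion.

In this note, we determine when the disturbances can be \emph{removed}, in the sense that the common motion asymptotically obeys the undisturbed dynamics.
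We consider globally Lipschitz systems of relative degree one with a constant symmetric positive definite high-frequency gain, whose internal dynamics contract apart from known undamped modes.
Our main result (Theorem \ref{thm:Nodes}) is a controller at the nodes under which the deviation from the undisturbed dynamics is bounded in terms of the disturbances on \emph{any} majority of the nodes, weighted if the graph is directed.
The other disturbances may be arbitrary and do not appear in the bound.
Theorem \ref{thm:Families} characterizes the families of sets of disturbed nodes that can be handled at all, and shows that communication and exact models cannot improve on the threshold of one half.
Controllers at the edges fail already for one disturbed node, and so do linear controllers for linear systems (Proposition \ref{prop:Edges}).
For known frequencies, undirected graphs, and systems without undamped modes, one extra term in the controller of \cite{Kim17} removes a minority of disturbances with bounded gains (Theorem \ref{thm:Adaptive}).
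Finally, the main result holds semiglobally for the Lur'e systems treated in \cite{Kim17}, which need not be globally Lipschitz (Proposition \ref{prop:Lure}).

The closest earlier work is that of Lee, Trenn, and Shim \cite{Lee22}.
They apply funnel control \cite{Ilchmann02} at the nodes of an undirected network of scalar systems.
For given vector fields, they approximate the network by an emergent scalar equation, and they design a median solver in this way.
They also point out that a well-behaved majority can keep such a network stable.
We borrow from them the use of a barrier, and the observation that a median arises because the relative measurements sum to zero.
Their coupling is memoryless.
Ours steers each relative measurement to a small vote, which points in the direction of the node's own filtered control effort.
This yields a bound that holds at all times and uniformly in the minority's disturbances, for vector outputs and hidden internal dynamics, and with no stability hypothesis on the common motion.

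Medians have also been computed by consensus protocols and used for resilient estimation \cite{Franceschelli17,Lee20b}, where the nodes hold the data to be compared.
The threshold of one half is familiar from robust statistics \cite{Lopuhaa91} and from model-based estimation under sparse faults \cite{Fawzi14,Hashimoto20}.
Here, no node measures its own output or disturbance, and none knows the vector field that is being restored.
On the other hand, and unlike in resilient consensus \cite{LeBlanc13}, we assume that every node measures correctly and executes its controller.

{\it Notation:}
A digraph on $\cN = \{1, \dots, N\}$ is given by weights $a_{ij} \geq 0$, where $a_{ij} > 0$ means that there is an edge from $j$ to $i$.
Its Laplacian $L$ is defined by $(Lv)_i = \sum_j a_{ij} (v_i - v_j)$.
A root is a node from which all nodes can be reached, and $\cR$ is the set of roots.
Throughout, the graph is rooted, i.e., $\cR \neq \emptyset$.
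Then $\ker L$ is spanned by the vector of ones, and no edge enters $\cR$ from outside.
Moreover, there is a unique vector $p$ with $p^\top L = 0$ and $\sum_i p_i = 1$; its entries are positive on $\cR$ and zero elsewhere.
The weight of $\cH \subseteq \cN$ is $p(\cH) := \sum_{i \in \cH} p_i$.
For a connected undirected graph, $\cR = \cN$ and $p(\cH) = |\cH|/N$.
We write $[v_1; \cdots; v_N]$, or simply $v$, for stacked vectors, $\| \cdot \|$ for the Euclidean norm, $\otimes$ for the Kronecker product, and $\jmath$ for the imaginary unit.

\section{Problem Formulation} \label{sec:Problem}

The system at node $i \in \cN$ is
\begin{align}
\begin{split}
\dot y_i &= \alpha(y_i, z_i) + \Gamma (R w_i + u_i + d_i), \\
\dot z_i &= \beta(y_i, z_i), \\
\dot w_i &= S w_i + G y_i,
\end{split} \label{eq:System}
\end{align}
with output $y_i \in \bR^q$, input $u_i \in \bR^q$, and disturbance $d_i \in \bR^q$.
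Either of the internal states $z_i$ and $w_i$ may be absent.
We put $x_i := [y_i; z_i; w_i]$ and $y_i = C x_i$, and write $\dot x = f(x)$ for the \emph{free system}, obtained for $u_i = d_i = 0$.

\begin{asm} \label{asm:Main}
$\Gamma = \Gamma^\top > 0$, $S = -S^\top$, and $(R, S)$ is observable.
The maps $\alpha$ and $\beta$ are globally Lipschitz, and there is $\lambda_0 \geq 0$ such that for all $y$, $z$, $z'$,
\begin{align}
(z - z')^\top \big( \beta(y, z) - \beta(y, z') \big) \leq - \lambda_0 \| z - z' \|^2. \label{eq:Contraction}
\end{align}
\end{asm}

The free system may be unstable or chaotic.
The class is related to that of \cite{Kim17} as follows.
A system is iOFP if some positive definite function $\Phi$ of the difference of two states, or more generally a function of the two states comparable to one, satisfies
\begin{align}
\dot\Phi \leq \sigma \| y - y' \|^2 + (y - y')^\top \big( (u + d) - (u' + d') \big) \label{eq:iOFP}
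\end{align}
for a constant $\sigma$.
By Lemma \ref{lem:NormalForm} in the Appendix, every globally Lipschitz iOFP system with quadratic $\Phi$ and independent outputs satisfies Assumption \ref{asm:Main} with $\lambda_0 = 0$ and no $w_i$.
Vanishing errors will require $\lambda_0 > 0$, which means that all undamped internal modes have been collected in $w_i$.
These modes may be zeros on the imaginary axis, as in the Van der Pol oscillator.
For $G = 0$, they may also be modeled disturbances present at every node, which then count as part of the free system.

The disturbances $d_i$ are measurable and bounded on bounded intervals, and are otherwise arbitrary.
Node $i$ measures only
\begin{align*}
\rho_i = \sum_{j \in \cN} a_{ij} (y_j - y_i).
\end{align*}
We say that the disturbance is \emph{removed} along a solution defined on $[0, \infty)$ if there is a continuously differentiable curve $s$ such that
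\begin{align}
\lim_{t \to \infty} \big( \dot s(t) - f(s(t)) \big) = 0, \qquad \lim_{t \to \infty} \big( y_i(t) - C s(t) \big) = 0, \quad i \in \cN. \label{eq:Removal}
\end{align}
This implies output synchronization.
By Gronwall's inequality, it also implies that on windows $[t, t + T]$ of any fixed length, all outputs approach the output of an exact free solution as $t \to \infty$.
The objective is to achieve \eqref{eq:Removal} without knowing which nodes are disturbed.

\section{Controller Design for Disturbance Removal} \label{sec:Design}

Assumption \ref{asm:Main} is in force throughout this section.
Consider the filter
\begin{align}
\dot\eta = -\eta + R \xi + v, \qquad \dot\xi = S \xi - R^\top \eta, \qquad \eta(0) = 0, \quad \xi(0) = 0, \label{eq:Filter}
\end{align}
which is exponentially stable by Lemma \ref{lem:Observer} in the Appendix.
If $w_i$ is absent, then so is $\xi$, and \eqref{eq:Filter} is a first-order low-pass filter.
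Let $(\eta_i, \xi_i)$, $(\delta_i, \omega_i)$, and $(\nu_i, \chi_i)$ denote its states for $v = u_i$, $v = d_i$, and $v = u_i + d_i$, respectively.
Thus $\nu_i = \eta_i + \delta_i$, and only the first pair can be computed at node $i$.

Define $s_i := x_i - [\Gamma \nu_i; 0; \chi_i]$.
Differentiation shows that, whatever $u_i$ and $d_i$ are,
\begin{align}
\dot s_i = F(s_i, y_i), \qquad s_i(0) = x_i(0), \qquad y_i - C s_i = \Gamma \nu_i, \label{eq:Observer}
\end{align}
where, for $s = [\hat y; z; \hat w]$,
\begin{align*}
F(s, y) := \begin{bmatrix}
\alpha(y, z) + \Gamma R \hat w + (y - \hat y) \\
\beta(y, z) \\
S \hat w + G y + R^\top \Gamma^{-1} (y - \hat y)
\end{bmatrix}, \qquad F(s, Cs) = f(s).
\end{align*}
So \eqref{eq:Observer} is an observer for the free system, and $\Gamma \nu_i$ is its innovation.
Synchronized nodes have nearly the same innovation.
Moreover, an undisturbed node knows this innovation without knowing $f$ or $y_i$, because $\nu_i = \eta_i$ there.
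We let the nodes vote on its value.

\subsection{Controllers at the nodes} \label{sec:Nodes}

Let $\psi : [0, \infty) \to (0, 1]$ be continuously differentiable, nonincreasing, and common to all nodes.
Put $\varepsilon := \psi(0)$ and $\tilde\rho_i(t) := \rho_i(t) - e^{-t/\varepsilon} \rho_i(0)$.
The controller at node $i$ is
\begin{subequations} \label{eq:Controller}
\begin{align}
\dot\xi_i &= S \xi_i - R^\top \eta_i, \qquad \dot\eta_i = -\eta_i + \mu_i, \qquad u_i = -R \xi_i + \mu_i, \label{eq:ControllerFilter} \\
\mu_i &= \frac{k_i e_i}{1 - \| e_i \|^2}, \qquad e_i = \frac{k_i \tilde\rho_i - \eta_i}{\psi}, \qquad k_i = 1 + \sqrt{1 + \frac{\| \eta_i \|^2}{\psi^2}}, \label{eq:ControllerVote}
\end{align}
\end{subequations}
with $\xi_i(0) = 0$ and $\eta_i(0) = 0$.
It is defined for $\| e_i \| < 1$, and $e_i(0) = 0$ for every initial state.
Note that \eqref{eq:ControllerFilter} is the filter \eqref{eq:Filter} with $v = u_i$.
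The barrier in \eqref{eq:ControllerVote} keeps $\tilde\rho_i$ near $\eta_i / k_i$, which is close to the vote $\psi \eta_i / \| \eta_i \|$ when $\| \eta_i \| \gg \psi$.

\begin{thm} \label{thm:Nodes}
Under Assumption \ref{asm:Main}, there are $c > 0$ and $\lambda \geq 0$, depending only on the system and the rooted graph, with $\lambda > 0$ if $\lambda_0 > 0$, such that the closed loop \eqref{eq:System}, \eqref{eq:Controller} has the following properties for all $\psi$ as above, all initial states, and all disturbances.
Here,
\begin{align*}
\Delta := \max_{i,j} \| x_i(0) - x_j(0) \|, \qquad
\Psi(t) := \psi(t) + e^{-\lambda t} \Delta + \int_0^t e^{-\lambda (t - \tau)} \psi(\tau) \, d\tau.
\end{align*}
\begin{enumerate}[(a)]
\item The solution exists on $[0, \infty)$, and $\| y_i(t) - y_j(t) \| \leq c \big( \psi(t) + e^{-t/\varepsilon} \Delta \big)$ for all $i, j$.
\item With $s := s_1$, for every $t \geq 0$, every $i \in \cN$, and every $\cH \subseteq \cN$ with $p(\cH) > 1/2$,
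\begin{align}
\| \nu_i \| + \| y_i - C s \| + \| \dot s - f(s) \| \leq \frac{c}{2 p(\cH) - 1} \Big( \Psi + \sum_{j \in \cH} p_j \| \delta_j \| \Big) \label{eq:Main}
\end{align}
at time $t$.
In particular, the disturbance is removed if $\lambda_0 > 0$, $\psi(t) \to 0$, and the disturbed nodes have weight less than $1/2$.
\item Let $\lambda_0 > 0$ and let $d$ be bounded.
If $\psi$ is constant, then the gains $k_i / (1 - \| e_i \|^2)$ and the signals $\mu_i$ are bounded.
If $\psi$ is integrable, $\dot\psi / \psi \to 0$, and the disturbed nodes have weight less than $1/2$, then $\sup_t \int_t^{t+1} \| u \|^2 d\tau < \infty$.
\end{enumerate}
\end{thm}

\begin{rem}
The disturbances outside $\cH$ do not occur in \eqref{eq:Main}, so they may be chosen by an adversary who knows the whole closed loop.
The set $\cH$ may depend on $t$.
Since $\delta_j$ decays exponentially once $d_j$ stops, \eqref{eq:Main} also limits the effect of faults that move slowly through the network.
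When $\nu_i \to 0$, the signal $-\eta_i$ reproduces $\delta_i$, and each node learns its own filtered disturbance.
Finally, \eqref{eq:Main} is informative even for $\lambda_0 = 0$, since $\Psi \leq \Delta + 2 \varepsilon$ for $\psi(t) = \varepsilon (1 + t)^{-2}$.
A network that starts synchronized is then protected for all time and to any prescribed accuracy.
\end{rem}

\begin{IEEEproof}
Let $[0, T)$ be the maximal interval of existence of the solution in the open set where $\| e_i \| < 1$ for all $i$.
Take $\lambda \leq 1/2$ from Lemma \ref{lem:Observer}.
The constant $c$ may increase from line to line.

{\it Step 1 (votes):}
Put $r_i := \tilde\rho_i / \psi$ and $n_i := \eta_i / \psi$.
Then $r_i = (n_i + e_i)/k_i$ and $\| n_i \| + 1 < k_i \leq \| n_i \| + 2$.
In particular, $n_i^\top r_i \geq \| n_i \| (\| n_i \| - 1)/k_i \geq \| n_i \| (k_i - 3)/k_i$.
Together with $p^\top L = 0$, this gives
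\begin{align}
\| r_i \| < 1, \qquad \eta_i^\top r_i \geq \| \eta_i \| - 3 \psi, \qquad \sum_{j \in \cN} p_j r_j = 0. \label{eq:Votes}
\end{align}

{\it Step 2 (agreement of the innovations):}
By \eqref{eq:Votes}, $\| \rho_i \| \leq \psi + e^{-t/\varepsilon} \| \rho_i(0) \|$.
Since $\ker L$ consists of the constant vectors, the bound in (a) holds on $[0, T)$, with a constant that depends only on the graph.
We apply Lemma \ref{lem:Observer} to \eqref{eq:Observer} and use
\begin{align}
\int_0^t e^{-\lambda (t - \tau)} e^{-\tau/\varepsilon} \, d\tau \leq 2 \varepsilon e^{-\lambda t}. \label{eq:Layer}
\end{align}
This yields
\begin{align}
\| s_i - s_j \| \leq c \Psi, \qquad D := \max_{i,j} \| \nu_i - \nu_j \| \leq c \Psi. \label{eq:Spread}
\end{align}

{\it Step 3 (counting the votes):}
Fix $t$, $i$, and $\cH$.
For $j \in \cH$, we have $\| \nu_i - \eta_j \| \leq D + \| \delta_j \|$, and \eqref{eq:Votes} gives
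\begin{align*}
\nu_i^\top r_j \geq \| \eta_j \| - 3 \psi - \| \nu_i - \eta_j \| \geq \| \nu_i \| - 3 \psi - 2 D - 2 \| \delta_j \|.
\end{align*}
For $j \notin \cH$, we have $\nu_i^\top r_j \geq - \| \nu_i \|$.
Summing with the weights $p_j$, as in the breakdown argument for the geometric median \cite{Lopuhaa91}, we obtain
\begin{align}
\big( 2 p(\cH) - 1 \big) \| \nu_i \| \leq 3 \psi + 2 D + 2 \sum_{j \in \cH} p_j \| \delta_j \|. \label{eq:Count}
\end{align}
Since $y_i - C s = y_i - y_1 + \Gamma \nu_1$ and $\dot s - f(s) = F(s, Cs + \Gamma \nu_1) - F(s, Cs)$, the bound \eqref{eq:Main} holds on $[0, T)$.

{\it Step 4 (the barrier):}
Let $\hat w_j = w_j - \chi_j$ be the last block of $s_j$.
Then
\begin{align*}
\dot y_j = \Gamma \mu_j + \alpha(y_j, z_j) + \Gamma R \hat w_j + \Gamma (R \omega_j + d_j).
\end{align*}
Only differences between nodes enter $\dot\rho$, so Step 2 gives
\begin{align*}
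\psi \dot r = -(L \otimes \Gamma) \mu + g, \qquad
\| g(t) \| \leq c \Big( \Psi(t) + | \dot\psi(t) | + \frac{\Delta}{\varepsilon} + \sup_{\tau \leq t} \| d(\tau) \| \Big).
\end{align*}
With $\sigma_i := n_i / \sqrt{1 + \| n_i \|^2}$, we also have
\begin{align*}
\dot e_i = k_i \dot r_i - (I - r_i \sigma_i^\top) \dot n_i, \qquad \psi \dot n_i = \mu_i - (\psi + \dot\psi) n_i.
\end{align*}
For a matrix $\Pi = \diag(\pi_1, \dots, \pi_N) > 0$, let $V := -\frac12 \sum_i \pi_i \log (1 - \| e_i \|^2)$, so that $\dot V = \sum_i \pi_i \mu_i^\top \dot e_i / k_i$.
Using $\| r_i \| < 1$ and $\| n_i \| < k_i$, we get
\begin{align}
\psi \dot V \leq - \mu^\top (\Pi L \otimes \Gamma) \mu - \sum_i \pi_i \frac{1 - \| \sigma_i \|}{k_i} \| \mu_i \|^2
+ \sum_i \pi_i \big( \| g_i \| + 2 \psi + 2 | \dot\psi | \big) \| \mu_i \|. \label{eq:dotV}
\end{align}
Suppose now that
\begin{align}
g, \ \dot\psi, \text{ and } n_\ell \text{ are bounded on } [0, T) \text{ for some root } \ell. \label{eq:Hyp}
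\end{align}
Then $(1 - \| \sigma_\ell \|)/k_\ell \geq \kappa \| \Gamma \|$ on $[0, T)$ for some $\kappa > 0$.
Let $L_\kappa$ be obtained by adding $\kappa$ to the $\ell$-th diagonal entry of $L$.
Since $\ell$ is a root, $L_\kappa$ is a nonsingular M-matrix.
Hence $\Pi$ can be chosen so that $\Pi L_\kappa + L_\kappa^\top \Pi > 0$ \cite[Chapter 6]{Berman94}.
Because $\Gamma = \Gamma^\top > 0$, the form $\mu^\top (\Pi L_\kappa \otimes \Gamma) \mu$ is positive definite, and \eqref{eq:dotV} becomes
\begin{align}
\psi \dot V \leq - b_1 \| \mu \|^2 + b_2 \label{eq:Barrier}
\end{align}
for some $b_1, b_2 > 0$.
As $\| \mu_i \| \geq \| e_i \| / (1 - \| e_i \|^2)$, the right-hand side is negative when $V$ is large.
Thus \eqref{eq:Hyp} implies that $V$ is bounded on $[0, T)$.

{\it Step 5 (conclusion):}
Assume $T < \infty$.
By \eqref{eq:Count} with $\cH = \cN$, all $\eta_i = \nu_i - \delta_i$ are bounded.
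Since $\psi \geq \psi(T) > 0$, so are all $n_i$ and $k_i$, and \eqref{eq:Hyp} holds.
Therefore $\| e_i \|$ stays away from $1$ and $\mu$ is bounded.
The equations \eqref{eq:System} and \eqref{eq:ControllerFilter} are globally Lipschitz, so the state is bounded too.
This contradicts the maximality of $T$ and proves (a) and (b).

Let $\lambda_0 > 0$ and let $d$ be bounded.
If $\psi$ is constant, then $\Psi$ is bounded, and the preceding argument bounds $k_i$, $V$, and $\mu$ on $[0, \infty)$.
In the second case of (c), $\psi(\tau) / \psi(t)$ is at most a constant times $e^{\lambda (t - \tau)/2}$ for $\tau \leq t$.
Hence $\Psi / \psi$ is bounded, and so is $\nu_i / \psi$ by \eqref{eq:Main}.
Then \eqref{eq:Hyp} holds for any undisturbed root $\ell$, and $V$ is bounded.
Integrating \eqref{eq:Barrier} and using $\frac{d}{dt} (\psi V) \leq \psi \dot V$ bounds $\int_t^{t+1} \| \mu \|^2 d\tau$ uniformly in $t$.
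Finally, $\| \chi_i \| \leq \| R \| \int_0^\infty \| \nu_i \| d\tau < \infty$ because $S$ is skew-symmetric, so $\xi_i = \chi_i - \omega_i$ is bounded.
\end{IEEEproof}

\subsection{Sets of disturbed nodes that can be tolerated} \label{sec:Families}

We now allow the designer to know the system and the graph, and the nodes to communicate along the edges.
No information reaches the roots from the other nodes.
Accordingly, with $\rho_\cR := (\rho_i)_{i \in \cR}$, we call a controller \emph{admissible} if the inputs of the roots are generated by
\begin{align*}
\dot\zeta = \Theta(t, \zeta, \rho_\cR), \qquad (u_i)_{i \in \cR} = U(t, \zeta, \rho_\cR), \qquad \zeta(0) = \zeta_0(\rho_\cR(0)),
\end{align*}
where $\Theta$ and $U$ are continuous, and locally Lipschitz in $(\zeta, \rho_\cR)$, on an open domain.
The inputs of the other nodes are unrestricted.
The controller \eqref{eq:Controller} is admissible, with $\rho_i(0)$ stored as a constant state.
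A controller \emph{tolerates} $\cF \subseteq \cN$ if, for all initial states and all bounded disturbances that vanish outside $\cF$, the solution exists on $[0, \infty)$ and the disturbance is removed.

\begin{thm} \label{thm:Families}
Fix a system satisfying Assumption \ref{asm:Main} with $\lambda_0 > 0$, a rooted graph, and a nonempty family $\fA$ of subsets of $\cN$.
There is an admissible controller that tolerates every member of $\fA$ if and only if
\begin{align}
\cR \not\subseteq \cF_1 \cup \cF_2 \qquad \text{for all } \cF_1, \cF_2 \in \fA. \label{eq:Cover}
\end{align}
\end{thm}

\begin{rem}
A condition of the form \eqref{eq:Cover} is known in multiparty computation \cite{Hirt00}.
For linear systems, its necessity is natural, since a common disturbance does not affect $\rho$.
For nonlinear systems, the differences between nodes depend on the common motion, so probing might be expected to reveal it.
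The theorem shows that this does not help for any system in the class.
\end{rem}

\begin{IEEEproof}
{\it (Necessity):}
Suppose that a controller tolerates two sets that cover $\cR$.
The roots form an autonomous subnetwork, and subsets of tolerated sets are tolerated.
We may therefore consider only the roots and assume that $\cF_1$ and $\cF_2$ partition $\cR$.
Let $o(t) := v \sin \Omega t$, where $\| v \| = 1$, $\Omega > 0$, and $\jmath \Omega$ is not an eigenvalue of $S$.

Consider an auxiliary loop in which each root has a state $x_i^0$ obeying \eqref{eq:System} with $d_i = 0$, while the controller is fed with the relative measurements of the signals
\begin{align*}
y_i^1 := y_i^0 + o \quad (i \in \cF_1), \qquad y_i^1 := y_i^0 \quad (i \in \cF_2).
\end{align*}
Let $[0, T)$ be the maximal interval of one of its solutions.
The signals $y_i^2 := y_i^1 - o$ have the same relative measurements, and $y_i^2 = y_i^0$ on $\cF_1$.
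For $k = 1, 2$, let $z_i^k$ and $w_i^k$ solve the last two equations of \eqref{eq:System} with $y_i^k$ in place of $y_i$, starting from $z_i^0(0)$ and $w_i^0(0)$.
Put $d_i^k := 0$ for $i \notin \cF_k$, and for $i \in \cF_k$ define $d_i^k$ by
\begin{align*}
\Gamma d_i^k = (-1)^{k+1} \dot o - \alpha(y_i^k, z_i^k) + \alpha(y_i^0, z_i^0) - \Gamma R (w_i^k - w_i^0).
\end{align*}
Then $(x^k, \zeta)$ solves the true closed loop with disturbance $d^k$.
The differences $z_i^k - z_i^0$ are bounded because $\lambda_0 > 0$, and $w_i^k - w_i^0$ is bounded by the choice of $\Omega$.
Hence $d^k$ is bounded.

If $T < \infty$, extend $d^1$ by zero.
Since $\cF_1$ is tolerated, the solution $(x^1, \zeta)$ continues beyond $T$.
So $(t, \zeta, \rho_\cR)$ stays in a compact subset of the domain on $[0, T)$, and $u$ and $x^0$ are bounded there.
This contradicts maximality, and hence $T = \infty$.

Both disturbances are removed.
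Let $s^1$ and $s^2$ be the curves in \eqref{eq:Removal}, so that $C (s^1 - s^2) - o \to 0$ and $\dot s^k - F(s^k, C s^k) \to 0$.
Lemma \ref{lem:Observer} gives $\limsup_{t \to \infty} \| s^1 - s^2 \| \leq c_2 / \lambda$.
Since $f$ is Lipschitz, $\limsup_{t \to \infty} \| C (\dot s^1 - \dot s^2) \| \leq K$ with $K$ independent of $\Omega$.
But $o$ changes by $2$ over arbitrarily late intervals of length $\pi / \Omega$.
This is a contradiction for $\Omega > \pi K / 2$.

{\it (Sufficiency):}
Use \eqref{eq:Controller} with $\psi(t) \to 0$, and add to all inputs the common signal $u_0 = -R \xi_0 + \mu_0$.
Here $(\eta_0, \xi_0)$ obeys \eqref{eq:ControllerFilter} from the zero state, and
\begin{align*}
\mu_0 = - \frac{e_0}{1 - \| e_0 \|^2}, \qquad e_0 = \frac{\eta_0 + m}{\psi}, \qquad m := \max_{\cF \in \fA} \; \min_{j \in \cR \setminus \cF} \eta_j,
\end{align*}
with the maximum and minimum taken entrywise.
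The local states $\eta_i$ are still driven by $\mu_i$ alone, so now $\nu_i = \eta_i + \eta_0 + \delta_i$.

In the proof of Theorem \ref{thm:Nodes}, Steps 1 and 2 are unchanged, and \eqref{eq:Count} holds with $\nu_i - \eta_0$ in place of $\nu_i$.
Step 4 is also unchanged, because the common term $\Gamma \mu_0$ drops out of $\dot\rho$.
On a finite maximal interval, therefore, each $\| e_i \|$, $i \in \cN$, stays away from $1$, and $\eta_i$ and $\dot\eta_i$ are bounded.
Then $m$ is Lipschitz in time, $\eta_0 = \psi e_0 - m$ is bounded, and so is $\psi \dot e_0 - \mu_0$.
Hence $\| e_0 \|$ stays away from $1$ as well, and the solution exists on $[0, \infty)$.

Let the disturbance vanish outside $\cF^\star \in \fA$, and put $\cH := \cR \setminus \cF^\star$.
The choice $\cF = \cF^\star$ shows that $m \geq \min_{j \in \cH} \eta_j$.
By \eqref{eq:Cover}, every set $\cR \setminus \cF$ meets $\cH$, so $m \leq \max_{j \in \cH} \eta_j$.
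Thus each entry of $\eta_0 + m$ lies in the interval spanned by the corresponding entries of $\nu_j$, $j \in \cH$.
It follows that $\| \nu_i \| \leq \psi + \sqrt{q} \, D \to 0$, and \eqref{eq:Removal} holds with $s = s_1$.
\end{IEEEproof}

The last construction uses communication.
When only the number of disturbed nodes is limited, communication is unnecessary.

\begin{cor} \label{cor:Half}
Under Assumption \ref{asm:Main} with $\lambda_0 > 0$, an admissible controller that tolerates all sets of at most $N_f$ nodes exists if and only if $2 N_f < |\cR|$.
In this case, \eqref{eq:Controller} with $\psi(t) \to 0$ is such a controller on every connected undirected graph.
The same is true on every rooted digraph, provided that each root uses $p_i \rho_i$ in place of $\rho_i$.
\end{cor}

\begin{IEEEproof}
Two sets of at most $N_f$ nodes can cover $\cR$ exactly when $2 N_f \geq |\cR|$, so Theorem \ref{thm:Families} gives the first claim.
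Multiplying the rows $i \in \cR$ of $L$ by $p_i$ gives the Laplacian of a graph in which all roots have weight $1 / |\cR|$.
The other claims now follow from Theorem \ref{thm:Nodes}.
\end{IEEEproof}

The controllers at the edges in \cite{Burger15,Kim17} exchange flows between the nodes, so their inputs sum to zero.
Although they serve as well as node controllers for synchronization, they cannot remove disturbances.

\begin{prop} \label{prop:Edges}
Let Assumption \ref{asm:Main} hold with $\lambda_0 > 0$.
A controller with $\sum_i u_i \equiv 0$ tolerates no nonempty set.
If the system is linear, then no linear admissible controller, even a time-varying one, tolerates every single node.
\end{prop}

\begin{IEEEproof}
If \eqref{eq:Removal} holds, then $s_i - s \to 0$ by \eqref{eq:Observer} and Lemma \ref{lem:Observer}, and hence $\nu_i \to 0$ for all $i$.
Apply the sinusoid $o$ of the previous proof as a disturbance at a single node $j$.
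If $\sum_i u_i \equiv 0$, then $\sum_i \nu_i = \delta_j$.
This signal does not tend to zero, since the frequency response of \eqref{eq:Filter} is the invertible matrix $\big( (1 + \jmath \Omega) I + R (\jmath \Omega I - S)^{-1} R^\top \big)^{-1}$.
In the linear case, a controller that tolerates every single node tolerates $\cN$ by superposition, contrary to Theorem \ref{thm:Families}.
\end{IEEEproof}

\subsection{More on disturbances of known frequencies} \label{sec:Adaptive}

Exact removal by \eqref{eq:Controller} requires $\psi(t) \to 0$, and hence an unbounded gain.
This can be avoided if the disturbances come from a known exosystem.
In this subsection, $w_i$ is absent from \eqref{eq:System}, and
\begin{align}
d_i = R \varpi_i, \qquad \dot\varpi_i = S \varpi_i, \label{eq:Exosystem}
\end{align}
where $S$ is skew-symmetric and $(R, S)$ is observable.
With $\psi(t) := 1/(1 + t)$, consider the controller
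\begin{align}
\begin{split}
\dot\xi_i &= S \xi_i - R^\top \rho_i - \frac{\psi \xi_i}{\sqrt{\psi^2 + \| \xi_i \|^2}}, \\
\dot k_i &= \gamma_i \| \rho_i \|^2, \qquad u_i = - R \xi_i + k_i \rho_i, \qquad \gamma_i > 0.
\end{split} \label{eq:Adaptive}
\end{align}
Without the last term in the first line, this is the node controller of \cite{Kim17}.
The new term is a slowly vanishing penalty, of the kind used to select equilibria in gradient flows \cite{Attouch10}.
It favors internal models that are active at few nodes.

\begin{thm} \label{thm:Adaptive}
Let the graph be connected and undirected, and let Assumption \ref{asm:Main} hold with $\lambda_0 > 0$ and $w_i$ absent.
Suppose that $\varpi_i(0) = 0$ at more than half of the nodes.
Then every solution of \eqref{eq:System}, \eqref{eq:Exosystem}, \eqref{eq:Adaptive} exists on $[0, \infty)$, the signals $k_i$, $\xi_i$, and $u_i$ are bounded, and $x_i - x_j \to 0$ and $u_i + d_i \to 0$ for all $i, j$.
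\end{thm}

\begin{IEEEproof}
We work on the maximal interval of existence, and let $c$ denote constants that may depend on the initial state.
By \eqref{eq:Contraction} and Young's inequality, \eqref{eq:iOFP} holds for some $\sigma \geq 0$ with $\Phi = \frac12 (y - y')^\top \Gamma^{-1} (y - y') + \frac12 \| z - z' \|^2$.
Put $\tilde\xi_i := \xi_i - \varpi_i$, $\bar\xi := \frac1N \sum_i \tilde\xi_i$, and $k_\star := \sigma / \lambda_2$, where $\lambda_2$ is the smallest positive eigenvalue of $L$.
We use the Lyapunov function of \cite{Kim17},
\begin{align*}
V = \frac12 \sum_{i,j} a_{ij} \Phi(x_i, x_j) + \frac12 \sum_i \| \tilde\xi_i \|^2 + \sum_i \frac{(k_i - k_\star)^2}{2 \gamma_i}.
\end{align*}
The derivative of the first sum is at most $k_\star \| \rho \|^2 - \rho^\top (u + d)$, and $u_i + d_i = - R \tilde\xi_i + k_i \rho_i$.
All terms containing $\rho$ therefore cancel.
By the convexity of $\xi \mapsto \sqrt{\psi^2 + \| \xi \|^2}$,
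\begin{align*}
\dot V \leq - \psi \sum_i \frac{\tilde\xi_i^\top \xi_i}{\sqrt{\psi^2 + \| \xi_i \|^2}} \leq - \psi \sum_i \big( \| \xi_i \| - \| \varpi_i \| - \psi \big).
\end{align*}
The difference $\| \xi_i \| - \| \varpi_i \|$ equals $\| \tilde\xi_i \|$ at undisturbed nodes and is at least $- \| \tilde\xi_i \|$ at the others.
The former are more numerous, so
\begin{align}
\dot V \leq - \psi \| \bar\xi \| + \psi \sum_i \| \tilde\xi_i - \bar\xi \| + N \psi^2. \label{eq:dotVAdaptive}
\end{align}

To bound the middle term, let $\theta_i := \tilde\xi_i + R^\top \Gamma^{-1} y_i$.
Then
\begin{align*}
\big\| \dot\theta_i - \dot\theta_j - (S - R^\top R)(\theta_i - \theta_j) \big\| \leq c \Big( \| \rho \| + \| z_i - z_j \| + \psi + \sum_l \| k_l \rho_l \| \Big),
\end{align*}
and $S - R^\top R$ is Hurwitz by observability.
Write $\| \cdot \|_t$ for the $\mathcal{L}_2$ norm on $[0, t]$, and put $\bar k(t) := 1 + \max_i | k_i(t) |$.
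The update law gives
\begin{align*}
\| \rho_i \|_t^2 = \frac{k_i(t) - k_i(0)}{\gamma_i}, \qquad \| k_i \rho_i \|_t^2 = \frac{k_i(t)^3 - k_i(0)^3}{3 \gamma_i},
\end{align*}
while \eqref{eq:Contraction} gives $\| z_i - z_j \|_t \leq c (1 + \| \rho \|_t)$.
Since $\psi \in \mathcal{L}_2$, it follows that $\| \tilde\xi_i - \bar\xi \|_t \leq c \bar k(t)^{3/2}$.
Integrating \eqref{eq:dotVAdaptive} and using the Cauchy--Schwarz inequality, we arrive at
\begin{align*}
V(t) + \int_0^t \psi \| \bar\xi \| \, d\tau \leq c \bar k(t)^{3/2} \leq c \big( 1 + V(t) \big)^{3/4}.
\end{align*}
Hence $V$ and the integral are bounded.
Then $k_i$, $\xi_i$, $x_i - x_j$, and $u_i$ are bounded, and the solution exists on $[0, \infty)$.

The signals $x_i - x_j$ and $\tilde\xi_i - \bar\xi$ are square integrable and have bounded derivatives, so they tend to zero by Barbalat's lemma.
Since $\sum_i \rho_i = 0$, we have $\| \dot{\bar\xi} - S \bar\xi \| \leq \psi$.
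Thus, as a function of $\log (1 + t)$, the norm $\| \bar\xi \|$ is Lipschitz and integrable, and it tends to zero too.
Therefore $u_i + d_i \to 0$.
\end{IEEEproof}

\section{Solution Boundedness} \label{sec:Boundedness}

Theorem \ref{thm:Nodes} does not assume bounded solutions, but it does assume a global Lipschitz constant.
We now drop this assumption for the Lur'e systems
\begin{align}
\dot x_i = A x_i + B \big( - \phi(y_i) + u_i + d_i \big), \qquad y_i = C x_i \in \bR. \label{eq:Lure}
\end{align}
Here $B \neq 0$, $(C, A)$ is detectable, and some $P = P^\top > 0$ satisfies $PA + A^\top P \leq 0$ and $PB = C^\top$.
The function $\phi$ is locally Lipschitz, and $\phi(y) \to \pm\infty$ as $y \to \pm\infty$.
This includes the Van der Pol, dead-zone, and Chua oscillators discussed in \cite[Section IV]{Kim17}.

By Lemma \ref{lem:NormalForm}, we may assume that \eqref{eq:Lure} is written in the form \eqref{eq:System}, with $\lambda_0 > 0$.
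The eigenvalues of $S$ are the zeros of $(A, B, C)$ on the imaginary axis.
Observable single-output pairs with the same characteristic polynomial are similar, so these zeros are all that is needed to choose $(R, S)$ in \eqref{eq:Controller}.

\begin{prop} \label{prop:Lure}
Consider \eqref{eq:Lure} and \eqref{eq:Controller} on a rooted graph.
For every $X > 0$, there is $\varepsilon_\star > 0$ with the following property.
If $\psi(0) \leq \varepsilon_\star$, $\| x_i(0) \| \leq X$ for all $i$, and the disturbed nodes have weight less than $1/2$, then (a) and (b) of Theorem \ref{thm:Nodes} hold, with $\lambda > 0$ and with $c$ depending also on $X$.
Moreover, the outputs of all nodes have a bound that is independent of the disturbances.
If $\psi$ is integrable, then so do the states $x_i$.
\end{prop}

\begin{IEEEproof}
For $Y > 0$, extend the restriction of $\phi$ to $[-Y, Y]$ continuously by constants.
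Theorem \ref{thm:Nodes} applies to this truncated system.
In Lemma \ref{lem:Observer}, only $c_2$ depends on $Y$.
Hence Step 2 and \eqref{eq:Layer} give $D \leq c_0 \Delta + c_Y \varepsilon (1 + \Delta)$, with $c_0$ independent of $Y$.
We use \eqref{eq:Count} with $\cH$ the set of undisturbed nodes, for which there are finitely many possibilities.
This yields a number $\bar\nu$, depending on $X$ but not on $Y$, and a number $\varepsilon_\star(Y) > 0$, such that $| \nu_i(t) | \leq \bar\nu$ for all $i$ and $t$ whenever $\varepsilon \leq \varepsilon_\star(Y)$.

As long as all outputs lie in $[-Y, Y]$, equation \eqref{eq:Observer} reads
\begin{align*}
\dot s_i = A s_i - B \phi(y_i) + E \nu_i, \qquad y_i = C s_i + \Gamma \nu_i,
\end{align*}
with a constant matrix $E$.
Choose $K$ and $Q = Q^\top > 0$ with $Q (A - KC) + (A - KC)^\top Q = -2I$.
Following an idea of \cite{Arcak02}, we combine $W_1 := \frac12 s_i^\top P s_i$ and $W_2 := \sqrt{1 + s_i^\top Q s_i}$.
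For positive constants $b_1, \dots, b_5$ independent of $Y$, we have
\begin{align*}
\dot W_1 &\leq - (C s_i) \phi(y_i) + b_1 \| s_i \|, \\
\dot W_2 &\leq - b_2 \| s_i \| + b_3 \big( 1 + | C s_i | + | \phi(y_i) | \big).
\end{align*}
The function $W := W_1 + (1 + b_1) W_2 / b_2$ therefore satisfies
\begin{align*}
\dot W \leq - \| s_i \| - (C s_i) \phi(y_i) + b_4 \big( 1 + | C s_i | + | \phi(y_i) | \big) \leq - \| s_i \| + b_5.
\end{align*}
For the last step, recall that $| y_i - C s_i | \leq \Gamma \bar\nu$.
When $| C s_i |$ is large, $C s_i$ and $\phi(y_i)$ have the same sign and both exceed $2 b_4$ in modulus; otherwise both are bounded.

Consequently, $\| s_i \|$ and $| y_i |$ are bounded by a number $Y_0$ that is independent of $Y$ and $d$.
Fix $Y > Y_0$.
Then the outputs never reach $\pm Y$, and the solution of the truncated loop solves the original one.
If $\psi$ is integrable, then so is $\Psi$, and \eqref{eq:Main} bounds $\int_0^\infty | \nu_i | \, d\tau$.
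This bounds $\chi_i$, and hence $x_i$.
\end{IEEEproof}

\section{Example: Van der Pol Oscillators} \label{sec:Example}

Consider $N$ oscillators
\begin{align*}
\dot y_i = b \, ( y_i - y_i^3/3 ) + w_i + u_i + d_i, \qquad \dot w_i = - y_i, \qquad b > 0,
\end{align*}
on a connected undirected graph.
Up to the sign of $w_i$, these are the oscillators simulated in \cite{Kim17}.
They have the form \eqref{eq:Lure} with $P = I$, and the form \eqref{eq:System} with $\Gamma = R = 1$, $S = 0$, and $G = -1$.
The controller \eqref{eq:Controller} has two states per node.
Take $\psi(t) = \varepsilon (1 + t)^{-2}$, with $\varepsilon \leq \varepsilon_\star$ for the ball of initial states under consideration.

Let fewer than $N/2$ oscillators be forced arbitrarily, for example at resonance and with exponentially growing amplitude.
By Proposition \ref{prop:Lure}, all oscillator states remain bounded, and there is a bounded curve $s$ with
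\begin{align*}
| y_i - C s | + \| \dot s - f(s) \| \leq c (1 + t)^{-2}, \qquad i \in \cN,
\end{align*}
where $c$ is independent of the forcing.

In fact, all outputs converge to the output of one exact free solution.
The free system has a hyperbolic limit cycle that attracts every point except the origin.
If $s \to 0$, the free solution is the equilibrium.
Otherwise, $s$ visits a fixed compact subset of the basin of the cycle at arbitrarily late times.
Since the perturbation $\dot s - f(s)$ vanishes, $s$ then converges to the cycle.
Near the cycle, there is a continuously differentiable phase $\vartheta$ with $\nabla\vartheta^\top f = 1$ \cite{Guckenheimer75}.
Along $s$, we have $\dot\vartheta = 1 + O(t^{-2})$, so $\vartheta(s(t)) - t$ converges.
Hence $s$ approaches a periodic free solution with a definite phase.

\section{Conclusion} \label{sec:Conclusion}

We have studied globally Lipschitz systems of the form \eqref{eq:System} whose undamped internal modes are known.
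For these systems, relative outputs suffice to remove arbitrary input disturbances exactly when no two of the possible sets of disturbed nodes cover the roots.
On connected undirected graphs, the resulting threshold of one half is attained by identical controllers at the nodes without communication, with an error bound that is independent of the disturbances.
Exact removal uses unbounded gains, except in the setting of Theorem \ref{thm:Adaptive}, and the result for Lur'e systems that are not globally Lipschitz is semiglobal.
We have not determined whether communication is needed for general families satisfying \eqref{eq:Cover}, or whether the error can be made to vanish when the undamped modes are unknown.

\appendix

\begin{lem} \label{lem:Observer}
Under Assumption \ref{asm:Main}, the matrix $M := \left[ \begin{smallmatrix} -I & R \\ -R^\top & S \end{smallmatrix} \right]$ is Hurwitz.
Moreover, there are $c_1, c_2 > 0$ and $\lambda \in [0, 1/2]$, with $\lambda > 0$ if $\lambda_0 > 0$, such that any solutions of $\dot s = F(s, y) + g$ and $\dot s' = F(s', y') + g'$ with continuous $y, y', g, g'$ satisfy
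\begin{align*}
\| s(t) - s'(t) \| \leq c_1 e^{-\lambda t} \| s(0) - s'(0) \| + c_2 \int_0^t e^{-\lambda (t - \tau)} \big( \| y - y' \| + \| g - g' \| \big) d\tau.
\end{align*}
The constants $c_1$ and $\lambda$ do not depend on the Lipschitz constant of $\alpha$ with respect to $y$.
\end{lem}

\begin{IEEEproof}
We have $M + M^\top = \diag(-2I, 0)$.
So an eigenvector $[\eta; \xi]$ of $M$ whose eigenvalue has nonnegative real part satisfies $\eta = 0$.
Then $\xi$ is an eigenvector of $S$ with $R \xi = 0$, contrary to observability.
Thus $\| e^{Mt} \| \leq c_M e^{-2 \lambda_1 t}$ for some $c_M, \lambda_1 > 0$.
Put $\lambda := \min \{ \lambda_0, \lambda_1, 1/2 \}$ and $h := \| y - y' \| + \| g - g' \|$.

By \eqref{eq:Contraction} and the Lipschitz property of $\beta$, there is $b_0$ such that
\begin{align*}
\| z(t) - z'(t) \| \leq e^{-\lambda t} \| z(0) - z'(0) \| + b_0 \int_0^t e^{-\lambda (t - \tau)} h \, d\tau.
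\end{align*}
The vector $\theta := [\Gamma^{-1} (\hat y - \hat y'); \hat w - \hat w']$ satisfies $\| \dot\theta - M \theta \| \leq b_1 \| z - z' \| + b_2 h$.
Only $b_2$ involves the Lipschitz constant of $\alpha$ with respect to $y$.
The claim follows by variation of constants, since $\int_0^t e^{-2 \lambda_1 (t - \tau)} e^{-\lambda \tau} d\tau \leq e^{-\lambda t} / \lambda_1$.
\end{IEEEproof}

\begin{lem} \label{lem:NormalForm}
\begin{enumerate}[i)]
\item Let $\dot x = \varphi(x, u, d)$, $y = h(x)$, with $\varphi$ continuous and $h$ continuously differentiable, satisfy \eqref{eq:iOFP} for all pairs of states and inputs, with $\Phi = \frac12 (x - x')^\top P (x - x')$ and $P = P^\top > 0$.
Then $h$ is affine, with a constant Jacobian $C$.
If $C$ has full row rank and $\varphi(\cdot, 0, 0)$ is globally Lipschitz, then an affine change of coordinates gives the form \eqref{eq:System} without $w$, and Assumption \ref{asm:Main} holds with $\lambda_0 = 0$.
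\item A linear change of coordinates puts \eqref{eq:Lure} in the form \eqref{eq:System}, with $\beta$ and $\alpha + \Gamma \phi$ linear.
Apart from the global Lipschitz property of $\phi$, Assumption \ref{asm:Main} holds with $\lambda_0 > 0$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
i) In \eqref{eq:iOFP}, take $u' = d' = 0$ and $x' = x + \tau v$, divide by $| \tau |$, and let $\tau \to 0$ from both sides.
Since $v$ is arbitrary,
\begin{align*}
P \big( \varphi(x, u, d) - \varphi(x, 0, 0) \big) = \frac{\partial h}{\partial x}(x)^\top (u + d).
\end{align*}
Both sides of \eqref{eq:iOFP} are then affine in $u$, so their coefficients of $u$ agree.
This means that $\frac{\partial h}{\partial x}(x) (x - x') = h(x) - h(x')$ for all $x$ and $x'$, so $h$ is affine.
Let the columns of $Z$ be a basis of $\ker C$ with $Z^\top P Z = I$, and put $z := Z^\top P x$.
The input does not enter $\dot z$, and it enters $\dot y$ through $\Gamma = C P^{-1} C^\top > 0$.
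If $y = y'$, then $x - x' = Z (z - z')$, and \eqref{eq:iOFP} reduces to \eqref{eq:Contraction} with $\lambda_0 = 0$.

ii) Use the same coordinates.
The internal dynamics are linear, with matrix $A_0 = Z^\top P A Z$, and $A_0 + A_0^\top \leq 0$.
An eigenvector of $A_0$ whose eigenvalue is on the imaginary axis lies in the kernel of $A_0 + A_0^\top$, so it is also an eigenvector of $A_0^\top$.
Hence an orthogonal transformation splits $A_0$ into a Hurwitz block and a skew-symmetric block $S$.
A further change of coordinates in the Hurwitz block gives \eqref{eq:Contraction} with $\lambda_0 > 0$.
If an eigenvector $w$ of $S$ satisfied $R w = 0$, then $[0; 0; w]$ would be an eigenvector of $A$ in $\ker C$ with an eigenvalue on the imaginary axis.
This contradicts detectability, so $(R, S)$ is observable.
\end{IEEEproof}

\end{document}
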